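# Depth Multiplies the Degree: A Sharp Learning Barrier for Wide ReLU Networks with Frozen Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Jegelka and Kelner identified a regime in which a three-layer ReLU network keeps its initial activation patterns, or gates, while its two trained layers interact multiplicatively. They proved adaptive generalization bounds there and suggested that deeper networks might yield a depth separation. We determine the highest polynomial degree learnable in this regime at every fixed depth, in the infinite-width limit with inputs uniform on the sphere in $\mathbb R^d$.

With $n\ll d^{s+1}$ samples, a network with $L$ trained layers learns a vanishing fraction of any target's harmonics above degree $sL$. This holds for noisy stochastic gradient descent with any loss, step sizes, weight decay and running time. Conversely, if inputs carry a bias coordinate and $d^s\ll n\ll d^{s+1}$, layerwise SGD learns exactly the degree-$sL$ projection of any single-index target whose link is continuous, grows at most polynomially and has nonzero Hermite coefficients. For these targets, the sample threshold for degree $k$ is $d^{\lceil k/L\rceil}$. The adaptive norm bound certifies only degree $s$. For three layers, the degree can therefore be raised to $2s$ and no further.

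## 1 Introduction

The limits of kernel learning in high dimension are known precisely. Given $d^s\ll n\ll d^{s+1}$ uniform samples from the sphere, regression with a generic rotation-invariant kernel recovers the part of the target of degree at most $s$ and misses the rest (Ghorbani et al., 2021). This barrier applies at any depth to networks described by the *Neural Tangent Kernel (NTK)* (Jacot et al., 2018).

Several regimes beyond the NTK remain tractable. Quadratic Taylor models gain one degree on sparse polynomials (Bai & Lee, 2020; Nichani et al., 2022). On top of whitened random features, they learn low-rank polynomials of degree $k$ from $\tilde O(d^{\lceil k/2\rceil})$ samples (Chen et al., 2020). The lower bounds accompanying these results concern kernels, and leave open how much the nonlinear models themselves could achieve.

Gatmiry et al. (2022) study a different regime. Almost no neuron changes sign, yet the product of the two trained layers dominates the output. The first layer chooses a kernel and the second fits the labels with it. Their risk bound scales with a norm $\|\cdot\|_\zeta$ that optimizes over all kernels the first layer can choose. *How much can any gradient descent procedure learn in this regime, and how much of that does the adaptive norm capture?*

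They also propose extending the analysis to deeper networks in search of a stronger depth separation. *If the gates stay frozen, does each additional trained layer save a polynomial factor in samples?*

We answer both questions for uniform inputs and infinite width:

- We prove that a gradient-trained network with $L$ trained layers has expected excess risk at least $(1-\delta)\|P_{>sL}f^*\|_2^2$. Here $P_{>sL}f^*$ is the part of the target above degree $sL$, and $\delta=n\,(L(s+1)/(d-3))^{s+1}$. The bound holds for each individual target and places no restriction on the size of the weights.
- We show that layerwise SGD attains this risk asymptotically, for inputs with a bias coordinate and a class of targets that includes generic single-index models. On such a target, reaching degree $L\ge2$ takes about $d$ samples with $L$ trained layers, $d^2$ with $L-1$, and $d^L$ with one.
- We show that the $\zeta$-norm bound, and its analogue at any depth, certifies nothing above degree $s$. The three-layer model ($L=2$) can reach degree $2s$.

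**Further related work.** Lower bounds for linear methods by dimension counting appear in Kamath et al. (2020), Hsu (2021) and Abbe et al. (2022), and we build on that method. A direct count gives only $n\gtrsim d^{k/L}$ here. The sharp exponent comes from a divisibility property of harmonic projections.

Networks with fixed gates are also studied by Saxe et al. (2022) and Li & Sompolinsky (2022). The idea of multiplying previously learned features, layer by layer, appears in Allen-Zhu & Li (2020) and Abbe et al. (2021). Nichani et al. (2023) and Wang et al. (2024) learn functions of a polynomial feature with three layers and moving gates.

Among recent separations, Safran (2026) proves a hierarchy between adjacent depths for the width needed to approximate a target. Ren et al. (2026) separate logarithmic from constant depth algorithmically, with a lower bound for regular activations and spectrally bounded weights. Our hierarchy concerns sample size, among models that are all universal approximators.

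## 2 Setup and Approximation by Kernels

Let $d\ge4$. We observe $n$ independent pairs $(x_i,y_i)$, where $x$ is uniform on $\mathbb S^{d-1}$ and $y=f^*(x)+\xi$. We assume $\mathbb E[\xi\mid x]=0$ and that $\mathbb E[\xi^2\mid x]$ is bounded by a constant. The excess risk is $\mathcal E(f)=\|f-f^*\|_2^2$.

Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$ and orthogonal projection $P_k$. The projections $P_{\le k}$ and $P_{>k}$ are defined accordingly. We write $a\ll b$ when $a/b\to0$ as $d\to\infty$.

The network has $L$ trained layers of widths $m_1,\dots,m_L$, connected through $r$ channels by fixed random sign matrices $S_l\in\{\pm1\}^{r\times m_l}$. The initial weights $W_l^{(0)}$ have independent $\mathcal N(0,\kappa_l^2)$ entries, and $\sigma$ is the ReLU. We append a bias coordinate, $\bar x=(x,1)/\sqrt2$, and put $\phi_0^{(0)}=\bar x$. The initial features and their changes under trained weights $W_l'$ are

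$$\phi_l^{(0)}=m_l^{-1/2}S_l\,\sigma\big(W_l^{(0)}\phi_{l-1}^{(0)}\big),\qquad \phi_l'=m_l^{-1/2}S_l\,\sigma(z_l)-\phi_l^{(0)},\tag{1}$$

where

$$z_1=(W_1^{(0)}+W_1')\bar x,\qquad z_l=W_l^{(0)}(\phi^{(0)}_{l-1}+\phi'_{l-1})+W_l'\phi'_{l-1}\quad(l\ge2).$$

The output is one coordinate of $\phi_L'$.

The term $W_l'\phi^{(0)}_{l-1}$ is absent for $l\ge2$. Gatmiry et al. remove it by an orthogonality constraint. For $L=2$, at every input where that constraint holds, (1) is their network minus its initial output.

### 2.1 The frozen-gate limit

Put $\rho_0=1$ and $\rho_l=\rho_{l-1}\kappa_l\sqrt{r/2}$, the typical size of $\phi_l^{(0)}$. The regime is

$$r,\ \frac{m_l}{r},\ \kappa_l\rho_{l-1}\sqrt{m_l}\to\infty\quad(l\ge1),\qquad \rho_{l-1}\to\infty,\ \ \kappa_l\sqrt{r\log m_l}\to0\quad(l\ge2).\tag{2}$$

One example is $m_l=r^2$, $\kappa_1=r^L$ and $\kappa_l=1/r$ for $l\ge2$. Define

$$F_2(t)=\frac14+\frac{\arcsin t}{2\pi},\quad F_3(t)=\frac{\sqrt{1-t^2}}{2\pi}+tF_2(t),\quad \tau_0(t)=\frac{1+t}2,\quad \tau_l=2F_3\circ\tau_{l-1}.$$

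The kernels of the layers, as functions of $t=x\cdot x'$, are $K_1=\tau_0F_2(\tau_0)$ and $K_l=F_2(\tau_{l-1})$ for $l\ge2$. Thus $K_1$ and $K_2$ are the kernels $H^\infty$ and $K^\infty$ of Gatmiry et al., evaluated at $\bar x,\bar x'$. Let $\mathcal H_l$ be the reproducing kernel Hilbert space (RKHS) of $K_l$.

In the limit (2), justified by Theorem 3 below, the network becomes

$$f(x)=A_L(x)A_{L-1}(x)\cdots A_1(x).\tag{3}$$

Here $A_1$ is a column, $A_L$ is a row, and the intermediate sizes are arbitrary and finite. Gradient steps on $W_l'$ become gradient steps in $\mathcal H_l$ on the entries of $A_l$. For $L=2$, this is the interaction term from which Gatmiry et al. derive their complexity measure.

**Definition 1** *A* span network *is a network (3) whose layers have the form*

$$A_l(x)=C_{l,0}+\sum_{i=1}^nK_l(x,x_i)\,C_{l,i}\tag{4}$$

*for arbitrary matrices $C_{l,i}$. A random network is* gradient-generated *if $A_l=B_l+\Xi_l$, where $(B_l)$ is a span network and the joint law of the sample, $(B_l)$ and $(\Xi_l)$ is unchanged when any one $\Xi_l$ is negated.*

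A training loss depends on $A_l$ only through the values $A_l(x_i)$, so its gradient has the form (4). Gradient descent from a zero or constant initialization therefore produces a span network. This remains true with minibatches, momentum, weight decay, losses on hidden layers, and any order of training the layers.

The terms $\Xi_l$ allow Gaussian initialization and injected Gaussian noise. These add independent centered Gaussian processes with covariance proportional to $K_l$. Each process is the sum of its kernel interpolant on the training inputs and an independent, symmetric residual that vanishes on those inputs. The residuals never affect the training loss, and they accumulate linearly into $\Xi_l$.

## 3 The Degree Barrier and Generalization

Let $\mathcal V_L\subset L^2$ be the closed span of all functions

$$x\mapsto F(x\cdot x_{i_1},\dots,x\cdot x_{i_L}),\qquad i_1,\dots,i_L\in[n],\quad F\text{ continuous}.$$

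It depends only on the training inputs. Expanding (3) shows that it contains every span network.

### 3.1 Generalization

**Theorem 1** *Let $s\ge0$ and $L\ge1$ be integers, and put $\delta=n\big(\frac{L(s+1)}{d-3}\big)^{s+1}$. For every $f^*\in L^2$ and every gradient-generated network $\hat f$ with $L$ trained layers,*

$$\mathbb E\,\mathcal E(\hat f)\ \ge\ \mathbb E\inf_{f\in\mathcal V_L}\mathcal E(f)\ \ge\ (1-\delta)\,\|P_{>sL}f^*\|_2^2 .\tag{5}$$

*The same holds with any continuous dot-product kernels in place of $K_1,\dots,K_L$. In particular, it holds without the bias coordinate.*

The infimum in (5) may use full knowledge of $f^*$. The obstruction is that the sample supplies too few directions in which to move the weights.

The bound is attained when each block of $s$ degrees in the target can be built from the preceding blocks.

**Definition 2** *For a sequence of targets $f^*=f_d^*$, put $g_0=1$ and $g_j=P_{\le sj}f^*$ for $j\ge1$. The sequence is* $(s,L)$-chained *if $\|f^*\|_4=O(1)$ and, for each $1\le l\le L$, there are polynomials $u_{l,j}$ of degree at most $s$ with*

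$$\|u_{l,j}\|_2=O(1),\qquad \Big\|g_l-\sum_{j=0}^{l-1}u_{l,j}\,g_j\Big\|_2\to0 .$$

**Theorem 2** *Fix $s,L\ge1$ and an $(s,L)$-chained sequence of targets. Suppose that $d^s\ll n\ll d^{s+1}$ and that the step size satisfies $d^s/n\ll\eta\ll1$. Then layerwise SGD (Algorithm 1) returns a span network $f_L$ such that*

$$\|f_L-P_{\le sL}f^*\|_2\to0\quad\text{in probability.}$$

*In particular, $\mathcal E(f_L)=\|P_{>sL}f^*\|_2^2+o_{\mathbb P}(1)$.*

### 3.2 Underlying concept class

Let $\psi:\mathbb R\to\mathbb R$ be a fixed continuous function of at most polynomial growth. Write $\psi=\sum_kc_k\mathrm{He}_k$ for its expansion in monic Hermite polynomials, and put $\varepsilon_k=\sum_{j>k}j!\,c_j^2$. Below, $\nabla$ is the spherical gradient and $\mu_a=a(a+d-2)$.

**Proposition 1** *Fix $a,b,L\ge1$. Let $p=p_d\in\mathcal Y_a$ satisfy $\|p\|_2=1$ and $\big\||\nabla p|^2/\mu_a-1\big\|_2\to0$, and let $f^*=\psi(p)$. Then $\|P_{>ak}f^*\|_2^2\to\varepsilon_k$ for every fixed $k\ge0$. If $c_b,c_{2b},\dots,c_{(L-1)b}$ are nonzero, then $f^*$ is $(ab,L)$-chained.*

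The hypothesis on $p$ holds for $p=\sqrt d\,w\cdot x$ with $\|w\|=1$. It also holds for normalized quadratics $x^TMx$ with $M$ symmetric, traceless and $\|M\|_{\rm op}\ll\|M\|_F$.

**Corollary 1** *Let $f^*(x)=\psi(\sqrt d\,w\cdot x)$, where $\|w\|=1$ and $c_k\ne0$ for all $k\ge1$. Fix $k,L\ge1$ and $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$.*

1. *If $n\ll d^{\lceil k/L\rceil}$, then for large $d$ every gradient-generated network with $L$ trained layers has expected excess risk above $\varepsilon$.*
2. *If $n\gg d^{\lceil k/L\rceil}$, then Algorithm 1, with a suitable step size and subsample size, has excess risk below $\varepsilon$ with probability tending to one.*

The corollary covers the single neuron $\psi(z)=\sigma(z-\frac12)$ and the bounded link $\psi(z)=\cos z+\sin z$. Appendix A.4 verifies all of these examples.

### 3.3 Interaction of layers at finite width

For network (1), let $J_l^{W'}(x)=m_l^{-1/2}S_l\,\mathrm{diag}(\mathbf 1\{z_l(x)>0\})$. By the chain rule, the gradient in $W_l'$ of a loss at $x_i$ has the form

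$$J_l^{W'}(x_i)^TM\quad(l\ge2,\ M\in\mathbb R^{r\times r}),\qquad J_1^{W'}(x_i)^TM\bar x_i^T\quad(M\in\mathbb R^r).\tag{6}$$

A *$\Lambda$-run* starts from

$$W_1'=2\sqrt2\,m_1^{-1/2}S_1^TC_{1,0}\,e_{d+1}^T,\qquad W_l'=2m_l^{-1/2}S_l^TC_{l,0}\quad(l\ge2).$$

Each of its finitely many steps either multiplies a layer by a number in $[0,1]$, or adds a matrix (6) evaluated at the current or earlier weights. The Frobenius norms of all the matrices $C_{l,0}$ and $M$ must sum to at most $\Lambda$. Its *shadow* is the span network obtained by applying the same multiplications to $A_l$ and adding each $M$ to $C_{l,i}$.

**Theorem 3** *Fix $d,n,L,\Lambda$ and the sample. In the limit (2), the supremum over $\Lambda$-runs of the $L^2$ distance between network (1) and its shadow tends to zero in probability. Consequently:*

1. *The lower bound in (5) holds up to $o(1)$ for the expected infimum of the excess risk over $\Lambda$-runs.*
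2. *The output of Algorithm 1 on network (1) converges to $f_L$ in $L^2$, in probability.*

We do not quantify the widths needed in Theorem 3. Also, Gatmiry et al. enforce orthogonality only at training inputs, whereas (1) removes the term $W_l'\phi_{l-1}^{(0)}$ everywhere. We make no claim about that term's contribution to their finite network at test inputs.

### 3.4 Comparison with kernel fitting and the adaptive norm

Let $\|A_l\|^2$ be the sum of the squared $\mathcal H_l$-norms of the entries of $A_l$. The RKHS of $K_2(x,x')\sum_jg_j(x)g_j(x')$ consists of the sums $\sum_jh_jg_j$, with squared norm $\min\sum_j\|h_j\|_{K_2}^2$. The adaptive norm of Gatmiry et al. is therefore

$$\|f\|_\zeta=\inf\{\|A_1\|\,\|A_2\|:f=A_2A_1\}.$$

Their Theorem 2 bounds the risk by twice that of any comparator $f$, plus terms that include $\|f\|_\zeta^2/n$ times a logarithmic factor.

**Proposition 2** *For every $c>0$, every $s\geq 0$ and every network (3),*

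$$\mathcal E(f)+\frac cn\prod_{l=1}^L\|A_l\|^2\ \ge\ \frac{\|P_{>s}f^*\|_2^2}{1+n/(cN_{s+1})}.$$

For $n\ll d^{s+1}$, such a bound cannot certify an excess risk below $(1-o(1))\|P_{>s}f^*\|_2^2$. On the targets of Corollary 1, with $d^s\ll n\ll d^{s+1}$, the picture is as follows.

| | Limiting excess risk |
|---|---|
| Best achievable with one trained layer (a kernel method) | $\varepsilon_s$ |
| Certified by the $\zeta$-norm bound | at least $\varepsilon_s$ |
| Best achievable in the three-layer model | $\varepsilon_{2s}$ |
| Best achievable with $L$ trained layers | $\varepsilon_{sL}$ |

## 4 Algorithm: Layerwise Stochastic Gradient Descent

Each layer copies the earlier predictions and fits one new channel to the labels with the squared loss. Stage $l$ is SGD with the kernel $K_l(x,x')\sum_{j<l}f_j(x)f_j(x')$. This is an adaptive kernel of the kind introduced by Gatmiry et al., whose features are the previous predictions.

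---

**Algorithm 1** Layerwise SGD

**Input:** $n$ samples, depth $L$, step size $\eta$.

1. Set $T=\lfloor n/L\rfloor$ and $f_0=1$.
2. For $l=1,\dots,L$:
   - For $\theta=(\theta_0,\dots,\theta_{l-1})\in(\mathcal H_l)^l$, write $f_\theta=\sum_{j<l}\theta_jf_j$. Set $\theta^0=0$.
   - For $t=0,\dots,T-1$, take an unused sample $(x,y)$ and set
   $$\theta_j^{t+1}=\theta_j^t-\eta\,\big(f_{\theta^t}(x)-y\big)f_j(x)\,K_l(x,\cdot)\qquad(j<l).$$
   - Set $\bar\theta=\frac1T\sum_{t<T}\theta^t$ and $f_l=f_{\bar\theta}$. Let $A_l$ be the $l\times l$ identity with the row $\bar\theta$ appended.
3. Keep only the last row of $A_L$, and return $f_L=A_L\cdots A_1$.

---

On network (1), number the channels from zero and initialize with $C_{1,0}=e_0$ and $C_{l,0}=\sum_{j<l}e_je_j^T$. Stage $l$ runs averaged SGD on $W_l'$, with the loss $\frac12(e_l^T\phi_l'(x)-y)^2$.

## 5 High Level Idea of the Analysis

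**Divisibility.** Modulo lower degrees, the degree-$k$ harmonic part of a function of $L$ inner products $x\cdot x_i$ is a homogeneous polynomial in those inner products. Each of its monomials is divisible by some $(x\cdot x_i)^{\lceil k/L\rceil}$. The reachable harmonics therefore lie in a sum of $n$ small spaces, one for each training input. For fixed $k$, their total dimension is $O(nd^{k-\lceil k/L\rceil})$, out of order $d^k$.

**Symmetry.** The reachable space has a rotation-invariant law. Hence the expected fraction it captures of any fixed harmonic equals its expected relative dimension. Initialization and noise outside the span cannot help, since the output is linear in each layer and the risk is convex.

**Construction of a good network.** With $n\gg d^s$ samples, one layer can learn multipliers of degree $s$. For a chained target, this raises the degree from $s(l-1)$ to $sl$. The SGD analysis gives only a bound on the risk, whereas the next stage needs to know which function was learned. The lower bound supplies this information: a reachable function with nearly optimal risk must be close to $P_{\le sl}f^*$.

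# A Appendix

We use the following standard facts. For the first two, see Dai & Xu (2013).

- The space $\mathcal Y_k$ is irreducible under $O(d)$, and $N_k=\frac{2k+d-2}{d-2}\binom{k+d-3}{k}$. The spherical Laplacian $\Delta$ acts on it as $-\mu_k$. Every homogeneous polynomial of degree $k$ is a harmonic one plus $|x|^2$ times a homogeneous polynomial of degree $k-2$.
- A continuous positive semidefinite dot-product kernel $K$ acts on $\mathcal Y_k$ as a scalar $\lambda_k\ge0$. Moreover, $\sum_k\lambda_kN_k=K(1)$ and $\|f\|_K^2=\sum_k\|P_kf\|_2^2/\lambda_k$. The kernel $t^k$ has $\lambda_k=k!/(d(d+2)\cdots(d+2k-2))$.
- For $2\le\nu<\infty$, polynomials $g$ of degree at most $M$ satisfy $\|g\|_\nu\le C_{M,\nu}\|g\|_2$, uniformly in $d$ (hypercontractivity; Beckner, 1992).
- For a pointwise product of kernels, $\|gh\|_{KK'}\le\|g\|_K\|h\|_{K'}$ (Aronszajn, 1950).

## A.1 The reachable harmonics

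**Lemma 1** *There is a closed subspace $\mathcal U\subset\bigoplus_{k>sL}\mathcal Y_k$, determined by the training inputs, such that*

$$\mathcal V_L\subset\Big(\bigoplus_{k\le sL}\mathcal Y_k\Big)\oplus\mathcal U.$$

*Its orthogonal projection $\Pi$ satisfies $\mathbb E\|\Pi h\|_2^2\le\delta\|h\|_2^2$ for every fixed $h\in L^2$.*

**Proof of Lemma 1**

Fix $k>sL$ and put $q=\lceil k/L\rceil$, so that $s+1\le q\le k$. Define

$$U_k=\sum_{i=1}^n\big\{P_k\big((x\cdot x_i)^qY\big):Y\in\mathcal Y_{k-q}\big\},\qquad \dim U_k\le nN_{k-q}.$$

We claim that $P_k\mathcal V_L\subset U_k$. Since $U_k$ is a closed subspace, it suffices to consider $f=F(x\cdot x_{i_1},\dots,x\cdot x_{i_L})$.

Let $E$ be the span of $x_{i_1},\dots,x_{i_L}$. The function $f$ is invariant under $O(E^\perp)$, and so is the homogeneous harmonic polynomial representing $P_kf$. That polynomial is therefore a polynomial in the coordinates of $x_E$ and in $|x_{E^\perp}|^2=|x|^2-|x_E|^2$. Hence it can be written as

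$$Q(x\cdot x_{i_1},\dots,x\cdot x_{i_L})+|x|^2Q'(x),$$

with $Q$ homogeneous of degree $k$ and $Q'$ of degree $k-2$. On the sphere, $P_k$ annihilates the second term.

Every monomial of $Q$ has some exponent at least $q$. It thus equals $(x\cdot x_i)^qZ(x)$ for some $i$ and some homogeneous $Z$ of degree $k-q$. Replacing $Z$ by its harmonic part changes this product, on the sphere, by a polynomial of degree at most $k-2$. Applying $P_k$ proves the claim.

Next, the formula for $N_j$ gives $N_{j-1}/N_j\le j/(j+d-3)$. Since $k\le Lq$ and $(1+c/q)^q$ increases with $q$ for $c>0$,

$$\frac{\dim U_k}{N_k}\le n\Big(1+\frac{d-3}{Lq}\Big)^{-q}\le n\Big(1+\frac{d-3}{L(s+1)}\Big)^{-(s+1)}\le\delta .$$

Let $\Pi_k$ be the projection of $\mathcal Y_k$ onto $U_k$. The law of $U_k$ is invariant under $O(d)$, so the self-adjoint operator $\mathbb E\Pi_k$ commutes with $O(d)$. By irreducibility it is a scalar. Taking traces shows that the scalar is $\mathbb E\dim U_k/N_k\le\delta$. Set $\mathcal U=\bigoplus_{k>sL}U_k$ and sum over $k$. ∎

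**Proof of Theorem 1**

Put $g=P_{\le sL}f^*$ and $h=f^*-g$. The projection of $f^*$ onto the space containing $\mathcal V_L$ in Lemma 1 is $g+\Pi h$. Thus every $f\in\mathcal V_L$ satisfies

$$\mathcal E(f)=\|f-g-\Pi h\|_2^2+\|h\|_2^2-\|\Pi h\|_2^2 .\tag{7}$$

Dropping the first term and taking expectations gives the second inequality in (5).

For $\omega\in\{\pm1\}^L$, let $\hat f^\omega=(B_L+\omega_L\Xi_L)\cdots(B_1+\omega_1\Xi_1)$. Each $\hat f^\omega$ has the same law as $\hat f$. By multilinearity, their average is $B_L\cdots B_1\in\mathcal V_L$. Convexity of $\mathcal E$ now gives

$$\mathbb E\,\mathcal E(\hat f)=\mathbb E\Big[2^{-L}\sum_\omega\mathcal E(\hat f^\omega)\Big]\ge\mathbb E\,\mathcal E(B_L\cdots B_1)\ge\mathbb E\inf_{f\in\mathcal V_L}\mathcal E(f).\qquad∎$$

## A.2 Kernel estimates

Write $\bar K_l=K_1\cdots K_l$ and $\bar K_0=1$. Since $K_l(1)=\frac12$, we have $\bar K_l(1)\le1$.

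**Lemma 2** *For fixed $l$ and $s\ge0$, every polynomial $u$ of degree at most $s$ satisfies $\|u\|_{K_l}^2\le Cd^s\|u\|_2^2$.*

**Proof of Lemma 2**

The Taylor coefficients of $F_2$ are nonnegative, and infinitely many are positive. Those of $F_3$ are nonnegative because $F_3'=F_2$ and $F_3(0)>0$. By induction, each $\tau_l$ has nonnegative coefficients, with positive constant and linear terms.

It follows that every Taylor coefficient of $K_l$ is positive. These coefficients do not depend on $d$, and each kernel $t^j$ is positive semidefinite. Keeping only the term $t^k$ gives $\lambda_k\ge c\,d^{-k}$ for $k\le s$. ∎

**Lemma 3** *Let $K$ be a continuous positive semidefinite dot-product kernel with $K(1)\le1$. Then*

$$\|P_{>M}f\|_2^2\le\|f\|_K^2/N_{M+1}.$$

*If $\|f\|_K\le d^\gamma$ for a fixed $\gamma\ge0$, then $\|f\|_8\le C_\gamma(1+\|f\|_2)$.*

**Proof of Lemma 3**

The first claim holds because $\lambda_k\le1/N_k$ and $N_k$ is nondecreasing. The reproducing property gives $\|P_{>M}f\|_\infty\le\|P_{>M}f\|_K\le d^\gamma$. For $M=\lceil8\gamma\rceil$, it follows that

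$$\|P_{>M}f\|_8^8\le\|P_{>M}f\|_\infty^6\,\|P_{>M}f\|_2^2\le d^{8\gamma}/N_{M+1}\le C_\gamma .$$

Apply hypercontractivity to $P_{\le M}f$. ∎

**Proof of Proposition 2**

Expand (3) and apply the product inequality to each term. Submultiplicativity of the Frobenius norm gives $\|f\|_{\bar K_L}\le\prod_l\|A_l\|$. Put $t=\|P_{>s}f\|_2$. By Lemma 3, the left side of the proposition is at least

$$(\|P_{>s}f^*\|_2-t)^2+cN_{s+1}t^2/n.$$

Minimizing over $t$ gives the result. ∎

## A.3 Convergence

**Proof of Theorem 2**

We prove by induction on $l$ that $\|f_l-g_l\|_2\to0$ in probability, and that $\|f_l\|_{\bar K_l}\le d^{\gamma_l}$ with probability tending to one, for a constant $\gamma_l$. Both statements are trivial for $l=0$.

Consider stage $l$. By induction there is an event $\Omega$, determined by the earlier samples and of probability tending to one, on which the norm bounds hold and $\max_{j<l}\|f_j-g_j\|_2$ is at most a deterministic $o(1)$. In Steps 1–3, we condition on earlier samples in $\Omega$. All estimates are uniform over those samples.

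*Step 1: a comparator.* Lemma 3 and hypercontractivity give $\|f_j\|_8+\|g_j\|_8\le C$ for $j<l$. Interpolation between $L^2$ and $L^8$ then gives $\|f_j-g_j\|_4\to0$.

Take $u=(u_{l,j})_{j<l}$ from Definition 2. By Lemma 2, its norm in $(\mathcal H_l)^l$ satisfies $\|u\|^2\le Cd^s$. Also,

$$\|f_u-g_l\|_2\le\sum_{j<l}\|u_{l,j}\|_4\,\|f_j-g_j\|_4+o(1)=o(1).$$

With $h=f^*-g_l$, we obtain $\mathcal E(f_u)=\|h\|_2^2+o(1)$.

*Step 2: one update.* Let $\Phi(x)=(f_j(x)K_l(x,\cdot))_{j<l}$. Then $f_\theta(x)=\langle\theta,\Phi(x)\rangle$, and $\|\Phi(x)\|^2=\frac12\sum_{j<l}f_j(x)^2$ is bounded in $L^2$.

Suppose that $\|\theta\|\le n^2$. By Lemma 2, the constant function $1$ has bounded norm in each $\mathcal H_j$. The product inequality therefore gives

$$\|f_\theta\|_{\bar K_l}\le Cn^2\sum_{j<l}\|f_j\|_{\bar K_j}\le d^{\gamma_l}\tag{8}$$

for a constant $\gamma_l$. Lemma 3 and $\|f^*\|_4=O(1)$ imply $\|f_\theta-f^*\|_4^2\le C(1+\mathcal E(f_\theta))$. By Cauchy–Schwarz and the noise assumption,

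$$\mathbb E\big[(f_\theta(x)-y)^2\|\Phi(x)\|^2\big]\le C(1+\mathcal E(f_\theta)).$$

Let $\theta^+=\theta-\eta(f_\theta(x)-y)\Phi(x)$ for a fresh sample. Expanding the square and using $2\langle f_\theta-f^*,f_\theta-f_u\rangle_{L^2}\ge\mathcal E(f_\theta)-\mathcal E(f_u)$, we get

$$\mathbb E\|\theta^+-u\|^2\le\|\theta-u\|^2-\eta(1-C\eta)\,\mathcal E(f_\theta)+\eta\,\mathcal E(f_u)+C\eta^2.\tag{9}$$

*Step 3: summing the updates.* For the analysis only, project each iterate onto the ball of radius $n^2$ about zero. For large $d$, this ball contains $u$, so projection does not increase the distance to $u$. Inequality (9) then applies at every step.

Once $C\eta<1$, summing (9) shows that each iterate before projection satisfies $\mathbb E\|\theta^+-u\|^2\le Cn$. By Markov's inequality and a union bound, a projection is ever active with probability $O(n^{-2})$. Outside this event, the averaged predictor $\tilde f_l$ of the projected process equals $f_l$. Together with (8), this proves the norm bound for $f_l$.

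Summing (9) and using convexity also gives

$$(1-C\eta)\,\mathbb E\,\mathcal E(\tilde f_l)\le\mathcal E(f_u)+\frac{\|u\|^2}{\eta T}+C\eta=\|h\|_2^2+o(1).\tag{10}$$

*Step 4: identifying the predictor.* Projection only rescales $\theta$, so $\tilde f_l\in\mathcal V_l$. Apply (7) at depth $l$, multiply by $\mathbf 1_\Omega$, and take expectations over the whole sample. By (10) and Lemma 1,

$$\mathbb E\big[\mathbf 1_\Omega\|\tilde f_l-g_l-\Pi h\|_2^2\big]\le o(1)+\mathbb E\|\Pi h\|_2^2,\qquad \mathbb E\|\Pi h\|_2^2=O(n/d^{s+1})=o(1).$$

Hence $\|\tilde f_l-g_l\|_2\to0$ in probability, and the same holds for $f_l$. ∎

## A.4 Chained targets

The first step below adapts to the sphere the gradient criterion for asymptotic normality of Nualart & Ortiz-Latorre (2008). Related approximations are used by Nichani et al. (2023) and Wang et al. (2024).

**Proof of Proposition 1**

The function $\Gamma=|\nabla p|^2/\mu_a$ is a polynomial of bounded degree on the sphere. By hypercontractivity, $\|\Gamma-1\|_4\to0$ and every fixed moment of $p$ is bounded. The chain rule and the identity $\mathrm{He}_k''(z)-z\mathrm{He}_k'(z)=-k\mathrm{He}_k(z)$ give

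$$(\Delta/\mu_a+k)\,\mathrm{He}_k(p)=(\Gamma-1)\,\mathrm{He}_k''(p)\to0\quad\text{in }L^2 .$$

The operator on the left multiplies $\mathcal Y_j$ by $k-\mu_j/\mu_a$. The ratio $\mu_j/\mu_a$ increases with $j$ and tends to $j/a$ for fixed $j$. So for large $d$, all multipliers with $j\ne ak$ have absolute value at least $1/(2a)$. Therefore

$$\|\mathrm{He}_k(p)-P_{ak}\mathrm{He}_k(p)\|_2\to0.\tag{11}$$

In particular, $\mathbb E\,\mathrm{He}_k(p)\to0$ for $k\ge1$. Thus $p$ converges to a standard Gaussian in moments and in distribution.

Let $\psi_M=\sum_{k\le M}c_k\mathrm{He}_k$. Continuity of $\psi$ and uniform integrability give $\|f^*\|_4=O(1)$ and $\|f^*-\psi_M(p)\|_2^2\to\varepsilon_M$. For $M\ge k$, (11) gives $P_{\le ak}\psi_M(p)=\psi_k(p)+o(1)$ in $L^2$. Letting $d\to\infty$ and then $M\to\infty$, we find

$$\|P_{\le ak}f^*-\psi_k(p)\|_2\to0.\tag{12}$$

This proves the first claim. By hypercontractivity, (12) also holds in $L^4$.

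Put $\chi_0=1$ and $\chi_j=\psi_{bj}$ for $j\ge1$. By assumption, $\chi_j$ has degree exactly $bj$ for $j<L$. For $l\le L$, the polynomials $z^i\chi_j(z)$ with $0\le i\le b$ and $j<l$ thus have all degrees from $0$ to $bl$. Hence $\chi_l=\sum_{j<l}v_{l,j}\chi_j$ for polynomials $v_{l,j}$ of degree at most $b$ that do not depend on $d$. Take $u_{l,j}=v_{l,j}(p)$, which has degree at most $ab$. Definition 2 follows from Hölder's inequality and the $L^4$ form of (12). ∎

**The examples.** For $p=\sqrt d\,w\cdot x$, we have $|\nabla p|^2=d-p^2$, so the hypothesis holds.

For a normalized traceless quadratic, $\|M\|_F^2=d(d+2)/2$. The function $|\nabla p|^2=4x^TM^2x-4p^2$ has mean $\mu_2=2d$. The hypothesis follows from $\|p^2\|_2=O(1)$ and

$$\mathrm{Var}(x^TM^2x)\le\frac{2\,\mathrm{tr}M^4}{d(d+2)}\le\|M\|_{\rm op}^2=o(d^2).$$

Gaussian integration by parts gives $k!\,c_k=\pm e^{-1/2}$ for $\cos z+\sin z$. For $\sigma(z-\frac12)$, it gives $c_1>0$ and $k!\,c_k=(2\pi)^{-1/2}e^{-1/8}\mathrm{He}_{k-2}(\frac12)$ for $k\ge2$. This is nonzero because a monic integer polynomial cannot vanish at $\frac12$.

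**Proof of Corollary 1**

Let $q=\lceil k/L\rceil$, so that $(q-1)L\le k-1$ and $qL\ge k$. For part 1, Theorem 1 with $s=q-1$ and Proposition 1 give expected excess risk at least $\varepsilon_{k-1}-o(1)$. For part 2, keep $n'$ samples with $d^q\ll n'\ll d^{q+1}$. Proposition 1 with $(a,b)=(1,q)$ and Theorem 2 show that the excess risk tends in probability to $\varepsilon_{qL}\le\varepsilon_k$. ∎

## A.5 Finite width

**Proof of Theorem 3**

Probabilities here refer to the initialization, and constants may depend on $d,L,\Lambda$. Matrix norms are operator norms unless marked otherwise. We write $m=m_l$, and $J_l$ for $J_l^{W'}$ at $W'=0$.

We use two estimates from Vershynin (2018, Theorems 4.4.5 and 4.6.1). An $a\times b$ matrix of independent signs or standard Gaussians has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. For $k\le m$ independent sign vectors $s_j\in\mathbb R^r$ with $r\le m$, we have $\|\sum_js_js_j^T-kI\|=O_{\mathbb P}(\sqrt{rm})$.

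*Step 1: a good event.* With probability tending to one, the following hold in every layer.

(a) $\|S_l\|\le C\sqrt m$ and $\|W_l^{(0)}\|\le C\kappa_l\sqrt m$.

(b) For every $k\ge1$, every submatrix of $k$ columns of $S_l$ has norm at most $C\sqrt r+C\sqrt{k\log(em/k)}$.

(c) For $l\ge2$, the map $\Psi_l(z)=m^{-1/2}S_l\sigma(W_l^{(0)}z)$ has Lipschitz constant at most $C\kappa_l\sqrt{r\log m}=o(1)$.

Part (a) is the first estimate. For (b), apply it with $t^2=r+2k\log(em/k)$ and take a union bound over the submatrices.

For (c), note that $\Psi_l$ is continuous and has at most $(m+1)^r$ linear pieces. Their Jacobians are $m^{-1/2}S_lDW_l^{(0)}$, with $D$ a diagonal zero-one matrix. Condition on $W_l^{(0)}$ satisfying (a). The bilinear form of each Jacobian at a fixed pair of unit vectors is then $C\kappa_l$-subgaussian. A union bound over the pieces and over two $\frac14$-nets of size at most $9^r$ proves (c).

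On this event, every $\Lambda$-run has $\|W_l'\|_F\le C$ throughout.

*Step 2: the kernels.* Fix $x,x'$. We claim that

$$\rho_l^{-2}\langle\phi_l^{(0)}(x),\phi_l^{(0)}(x')\rangle\to\tau_l(x\cdot x')\quad\text{in probability}.$$

Assume this for $l-1$, and let $h,h'\in\mathbb R^m$ be the initial activations of layer $l$. Conditionally on the earlier layers, the law of large numbers gives $\langle h,h'\rangle/(m\kappa_l^2\rho_{l-1}^2)\to F_3(\tau_{l-1})$. Over $S_l$, the variable $\langle S_lh,S_lh'\rangle/r$ has mean $\langle h,h'\rangle$ and variance at most $2\|h\|^2\|h'\|^2/r$. The claim follows.

Likewise, the fraction of units active at both inputs tends to $F_2(\tau_{l-1})$. The initial gates of layer $l$ are independent of $S_l$, so the second estimate yields

$$J_l(x)J_l(x')^T=F_2(\tau_{l-1}(x\cdot x'))\,I+o_{\mathbb P}(1),\qquad 2m^{-1/2}J_l(x)S_l^T=I+o_{\mathbb P}(1).\tag{13}$$

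*Step 3: the gates are stable.* Write $z_l=\alpha+v+w$, where

$$\alpha=W_l^{(0)}\phi^{(0)}_{l-1},\qquad v=W_l^{(0)}\phi'_{l-1},\qquad w=W_l'\phi'_{l-1}.$$

For $l=1$, take $v=0$ and $w=W_1'\bar x$ instead. Then

$$\phi_l'=m^{-1/2}S_l\big[\sigma(\alpha+v+w)-\sigma(\alpha+v)\big]+m^{-1/2}S_l\big[\sigma(\alpha+v)-\sigma(\alpha)\big].$$

The first term has norm at most $C\|w\|$ by (a). The second vanishes for $l=1$, and otherwise has norm $o(1)\|\phi'_{l-1}\|$ by (c). By induction, $\|\phi_l'(x)\|\le C$ for all inputs and all runs on the good event.

Fix $x$ and put $\nu=\kappa_l\rho_{l-1}$. By (2), $\|v\|+\|w\|=o(\nu\sqrt m)$ uniformly over runs. Given the earlier layers, the entries of $\alpha$ are independent centered Gaussians with standard deviation $(1+o_{\mathbb P}(1))\nu$. For any $\beta>0$, the set $I=\{j:|\alpha_j|\le|v_j|+|w_j|\}$ satisfies

$$|I|\le\#\{j:|\alpha_j|\le\beta\nu\}+\frac{(\|v\|+\|w\|)^2}{\beta^2\nu^2}\le(\beta+o_{\mathbb P}(1))\,m.$$

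Thus $|I|=o_{\mathbb P}(m)$ uniformly over runs.

Outside $I$, the entries of $\alpha$, $\alpha+v$ and $\alpha+v+w$ have the same sign. So the first bracket differs from $\mathrm{diag}(\mathbf 1\{\alpha>0\})w$ by a vector supported on $I$, of norm at most $\|w\|$. By (b), uniformly over runs,

$$J_l^{W'}(x)=J_l(x)+o_{\mathbb P}(1),\qquad \phi_l'(x)=J_l(x)w+o_{\mathbb P}(1).\tag{14}$$

*Step 4: comparison with the shadow.* Expand $W_l'$ into its initial value and its updates (6). Apply (14) at the training inputs, followed by (13). The coefficient norms sum to at most $\Lambda$, so uniformly over runs,

$$J_1(x)W_1'\bar x=A_1(x)+o_{\mathbb P}(1),\qquad J_l(x)W_l'=A_l(x)+o_{\mathbb P}(1)\quad(l\ge2).$$

With (14), this gives $\phi_l'(x)=A_l(x)\cdots A_1(x)+o_{\mathbb P}(1)$ for every $l$ and each fixed $x$, again uniformly over runs. Both sides are uniformly bounded on the good event. Fubini's theorem and dominated convergence therefore give the claimed convergence in $L^2$.

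Part 1 follows from Theorem 1 and Fatou's lemma, since every shadow lies in $\mathcal V_L$.

For part 2, an SGD step of stage $l$ uses

$$M=-\eta\,\big(e_l^T\phi_l'(x_i)-y_i\big)\,e_l\,\phi'_{l-1}(x_i)^T,$$

with the last factor omitted for $l=1$. Averaging subtracts multiples, between zero and one, of earlier updates. Choose $\Lambda$ larger than the total coefficient norm used by the limiting algorithm on the given sample. The number of steps is fixed. Induction over the steps, using the pointwise convergence above at the training inputs, shows that each $M$ converges in probability, in Frobenius norm, to its limiting counterpart. The finite algorithm is therefore a $\Lambda$-run with probability tending to one, and its shadow converges to $f_L$. ∎
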